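# Bayes-Optimal Generalization with Perfect Recall in the Rules-and-Facts Model: A Sharp Threshold for Kernels and a Cubic Width Law for Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rules-and-Facts model, a learner must infer a linear rule from $n=\alpha d$ Gaussian samples and also recall a fraction $\varepsilon\in(0,1)$ of random labels. Earlier work found that kernel ridge regression combines recall with its own best test error at a single kernel geometry. That error decays as $\alpha^{-1/2}$, whereas the Bayes error decays as $C_{\rm BO}/\alpha$. We study the same architectures under arbitrary training rules, for known $\varepsilon$ and $d\to\infty$.

For dot-product kernels with nonzero linear and nonlinear parts, we find the exact boundary of the region where perfect recall is compatible with the Bayes error itself. The region contains no kernel when $\alpha\le1$, and every such kernel when $\alpha$ exceeds an explicit value below $2$.

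For $\kappa d$ random features, with activations in a Lipschitz class that includes erf and ReLU, we bound the best error of a memorizing learner from both sides. As $\alpha$ and $\kappa/\alpha$ grow, the bounds match and give a squared error $C_{\rm BO}^2/\alpha^2+\varepsilon\alpha/(2\pi^2\kappa)$. A frozen random layer can therefore memorize at the Bayes rate exactly when $\kappa$ is at least of order $\alpha^3$.

## 1 Introduction

A model that stores exceptions alongside a rule may learn the rule less well. The loss can come from the architecture, which may offer no good way of doing both, or from the training rule, which may fail to find one. This paper separates the two causes in the Rules-and-Facts (RAF) model of Farné, Boncoraglio and Zdeborová [1].

**What Is Known for Fixed Features.** Ref. [1] uses the replica method to compute the errors of convex empirical risk minimization. The kernel enters through one angle $\gamma$. For kernel ridge regression (KRR), a single angle gives both perfect recall and the best KRR error. That error decays as $\alpha^{-1/2}$, and the same rate is conjectured there for the support vector machine (SVM). Boncoraglio and Zdeborová [2] then showed that interpolation at this angle also beats every early-stopped square-loss kernel gradient flow.

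The Bayes error decays as $\alpha^{-1}$. Methods based on approximate message passing (AMP) can reach it [3, 4], but they do not recall the facts. Ref. [1] asks whether any network combines this rate with memorization, and suggests that kernel methods cannot.

**The Best Interpolator Rather Than a Given One.** In regression with $p$ parameters, Muthukumar et al. [5] and Ghosh and Belkin [6] proved that every interpolator pays an excess squared error at least of order $n/p$. Oravkin and Rebeschini [7] found the best interpolator that is linear in the responses. Our width law is a counterpart of [5, 6] in which only the signs of the labels are prescribed and the loss is misclassification. For random-features ridge regression, $p\gg n$ suffices to approach the kernel limit [8]. We show that the Bayes rate needs $p$ of order $\alpha^2n$.

**The task.** The inputs $x^\mu\sim\mathcal N(0,I_d)$, $\mu\le n$, are the rows of a matrix $X$. The teacher is $w_\star\sim\mathcal N(0,I_d/d)$. Independently for each sample:

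- with probability $1-\varepsilon$, the label follows the rule, $y^\mu=\operatorname{sign}(w_\star\cdot x^\mu)$;
- with probability $\varepsilon$, the sample is a fact and $y^\mu$ is a uniform sign.

We fix $0<\varepsilon<1$ and let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. Limits in $\alpha$ or in the width are taken afterwards.

**The architectures.** We consider the two overparameterized models of [1].

- **Kernel predictors.** Let $K(\rho)=\sum_{j\ge0}K_j\rho^j$ with $K_j\ge0$ and $K(1)<\infty$. Assume $\mu_1^2:=K_1>0$ and $\mu_\star^2:=\sum_{j\ge2}K_j>0$. The predictors are
$$f(x)=\frac1{\mu_1^2}\sum_{\nu=1}^n a_\nu K\Big(\frac{x\cdot x^\nu}{|x||x^\nu|}\Big),\qquad a\in\mathbb R^n.\tag{1}$$
By the representer theorem, they include the minimizers of any empirical loss, convex or not, with a kernel ridge penalty.

- **Random features.** Let $F_1,\dots,F_p\sim\mathcal N(0,I_d/d)$ be independent, with $p/d\to\kappa\in(0,\infty)$. The predictors are
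$$f(x)=\sum_{i=1}^p\theta_i\,\sigma(F_i\cdot x),\qquad\theta\in\mathbb R^p.\tag{2}$$
For $\xi\sim\mathcal N(0,1)$ put $\mu_0=\mathbb E\sigma(\xi)$, $\mu_1=\mathbb E\xi\sigma(\xi)$ and $\mu_\star^2=\operatorname{Var}\sigma(\xi)-\mu_1^2$. We call $\sigma$ *admissible* if it is Lipschitz, $\mu_1\ne0$, $\mu_\star>0$, and either $\sigma$ is odd or $\mu_0\neq0$. Examples are erf, tanh and ReLU.

In both cases we write $\delta=\mu_\star^2/\mu_1^2=\cot^2\gamma$.

**Learners and their evaluation.** A learner is any sequence of measurable rules that choose $a$ or $\theta$ from the data, the features and independent randomness. It may know $\varepsilon$. The generalization error is
$$\mathcal E_{\rm gen}=\mathbb P_x\big(\operatorname{sign}f(x)\ne\operatorname{sign}(w_\star\cdot x)\big),$$
and $\mathcal E_{\rm mem}$ is the fraction of facts that $f$ misclassifies.

A learner *memorizes* if $\mathbb E\,\mathcal E_{\rm mem}\to0$. It has *perfect recall* if it classifies all $n$ training samples correctly with probability tending to one. Our lower bounds assume only the first property, and our constructions have the second.

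**Why not add a spike at each fact?** Narrow spikes can store labels without affecting test predictions, and kernels can be designed to supply them [9]. Here the architecture is fixed. In (1), changing the output at one sample also changes the linear part of $f$, and these changes add up to order one over $\varepsilon n$ facts. In (2), storing facts adds noise to test predictions. Our theorems determine when the first effect can be cancelled and how small the second can be made.

**Key take-away.** For $\alpha\ge2$, the gap to the Bayes error found for kernels in [1] is entirely due to the training rule. The architecture imposes a real cost when samples are scarce or the width is finite.

## 2 Characterization of the optimal performance in high dimension

This section states the results. Appendix A analyzes AMP, Appendix B studies the phase boundary, and Appendices C and D treat kernels and random features.

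Applying a Gaussian comparison inequality conditionally on AMP iterates is an idea of Celentano [10]. Our use of it is close in spirit to the bounds of Montanari and Zhou [11] on projections of Gaussian data. We also use El Karoui's linearization of kernel matrices [12] and covariance estimates of the kind behind Gaussian equivalence [13]. No equivalence is assumed.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. On $\mathbb R^n$ we also use $\langle z,z'\rangle=z\cdot z'/n$ and its norm $\|z\|$. Products such as $yz$ are entrywise, and $t_\pm=\max(\pm t,0)$.

### 2.1 The Bayes-optimal benchmark

For $q\in[0,1)$, let $\omega\sim\mathcal N(0,q)$ and $h=\omega+\sqrt{1-q}\,\xi$, with $\xi$ an independent standard Gaussian. Let $Y$ be $\operatorname{sign}h$, flipped independently with probability $\varepsilon/2$. With $\Phi$ the Gaussian distribution function, define
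$$P_q(y|\omega)=\frac\varepsilon2+(1-\varepsilon)\,\Phi\Big(\frac{y\omega}{\sqrt{1-q}}\Big),\qquad g_q=\partial_\omega\log P_q,\qquad\hat q(q)=\alpha\,\mathbb E\,g_q(Y,\omega)^2 .$$
The equation $q/(1-q)=\hat q(q)$ has a unique solution (Lemma A.1), denoted $q$ from now on. The Bayes error [1, 3, 4] is
$$\mathcal E_{\rm BO}=\frac1\pi\arccos\sqrt q,\qquad\mathcal E_{\rm BO}\sim\frac{C_{\rm BO}(\varepsilon)}\alpha\quad(\alpha\to\infty).$$

It is attained by AMP. Start from $w^0=0$, $g^{-1}=0$, $q_0=0$, set $q_{t+1}=\hat q(q_t)/(1+\hat q(q_t))$, and iterate
$$\omega^t=Xw^t-(1-q_t)g^{t-1},\qquad g^t=g_{q_t}(y,\omega^t),\qquad w^{t+1}=(1-q_{t+1})\Big(\frac{X^\top g^t}d+\hat q(q_t)w^t\Big).\tag{3}$$
We stop at a time $T=T_d$ that tends to infinity sufficiently slowly, and put $\hat w=w^T$ and $\hat g=g^{T-1}$.

The training margins of $\hat w$ are described by
$$\Omega=Y\omega,\qquad G=Yg_q(Y,\omega),\qquad M=\Omega+(1-q)G .$$
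Here $\Omega$ has a positive density on $\mathbb R$, $Y$ is a uniform sign independent of $\Omega$, and $G=g_q(1,\Omega)$ is positive and bounded. Gaussian integration by parts and $\mathbb E[g_q(Y,\omega)\,|\,\omega]=0$ give
$$M=\mathbb E[Yh\,|\,\Omega],\qquad\mathbb E[GM]=(1-q)\,\mathbb EG^2=q/\alpha .\tag{4}$$

### 2.2 Kernel predictors

Let $\zeta\sim\mathcal N(0,1)$ be independent of the variables above. Let $Z\ge0$ be a square-integrable function of $(\Omega,\zeta)$, and let $c\in\mathbb R$. Call $(Z,c)$ *feasible* if
$$\|Z-M-cG\|_2\le\sqrt\alpha\;\mathbb E[Z\zeta].\tag{5}$$
With $\inf\emptyset=+\infty$, define
$$\delta_c(\alpha,\varepsilon)=\frac\alpha q\,\inf_{(Z,c)\text{ feasible}}\mathbb E[(Z-M)M].\tag{6}$$

Our training rule keeps the signs of the labels and changes their magnitudes:

1. Run (3) and put $z_0=X\hat w+\delta\hat g$.
2. For a sufficiently large constant $R$, solve the convex program
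$$\min\Big\{\tfrac1n|X^\top(z-z_0)|+|\langle\mathbf 1,z\rangle|\ :\ yz\ge0,\ \|z\|\le R\Big\}.\tag{7}$$
3. Run ridgeless kernel regression on the targets $z+y/d$.

**Theorem 1.** *Let $0<\varepsilon<1$ and $\alpha>0$, and let $K$ be as in (1).*

*(a) If $\cot^2\gamma>\delta_c$, the rule above has perfect recall and $\mathcal E_{\rm gen}\to\mathcal E_{\rm BO}$ in probability.*

*(b) If $\cot^2\gamma<\delta_c$, there is $c_0>0$ such that every memorizing learner of the form (1) satisfies $\liminf\mathbb E\,\mathcal E_{\rm gen}\ge\mathcal E_{\rm BO}+c_0$.*

To locate the boundary, let $\alpha_s(\varepsilon)>2$ be the solution of
$$\frac1{\alpha_s}=\frac12-\frac{1-\varepsilon}\pi\arctan\frac{(1-\varepsilon)\alpha_s}\pi .\tag{8}$$
This is the interpolation threshold found in [1] for the perceptron with hinge loss. Put $\alpha_*=\alpha_s/(\alpha_s-1)\in(1,2)$.

**Proposition 2.**

*(i) $\delta_c=+\infty$ for $\alpha\le1$, and $\delta_c\to+\infty$ as $\alpha\downarrow1$.*

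*(ii) $\delta_c<+\infty$ for $\alpha>1$.*

*(iii) $\delta_c\le0$ for $\alpha\ge\alpha_*$.*

*(iv) In (6) it suffices to take $Z=(c_1M+c_2G+c_3\zeta)_+$ with real $c_1,c_2,c_3$.*

### 2.3 Random features

Define
$$\Gamma=\cot^2\gamma+\frac\alpha q\,\mathbb E[M_-^2],\qquad\mathcal E(\Pi)=\frac1\pi\arccos\sqrt{\frac q{1+\Pi}} .$$
The function $\mathcal E$ is increasing, with $\mathcal E(0)=\mathcal E_{\rm BO}$. The first term of $\Gamma$ is the cost of representing the rule with nonlinear features. The second is the cost of correcting the samples that the Bayes classifier gets wrong.

**Theorem 3.** *Let $0<\varepsilon<1$ and $\alpha,\kappa>0$, and let $\sigma$ be admissible.*

*(a) Every memorizing learner of the form (2) satisfies*
$$\liminf\mathbb E\,\mathcal E_{\rm gen}\ \ge\ \mathcal E\Big(\frac\Gamma{\kappa+(1+\sqrt\alpha)^2}\Big).$$

*(b) If $\kappa>\alpha+1$, then (3) followed by one linear solve gives a learner of the form (2) with perfect recall and*
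$$\limsup\mathbb E\,\mathcal E_{\rm gen}\ \le\ \mathcal E\Big(\frac\Gamma{(\sqrt\kappa-\sqrt{\alpha+1})^2}\Big).$$

Part (a) makes no assumption on the size or the spread of the weights $\theta$.

## 3 Results and their implications

### 3.1 When kernel geometry matters

Theorem 1 and Proposition 2 give the following picture. For $\alpha\le1$, memorization costs test accuracy under every kernel and every loss. For each $\alpha>1$, the cost vanishes for small enough $\gamma$, and just above $\alpha=1$ only small angles qualify. From $\alpha_*$ on, the angle plays no role.

**Corollary 4.** *If $\alpha\ge\alpha_*(\varepsilon)$, and in particular if $\alpha\ge2$, every kernel as in (1) attains the Bayes error with perfect recall.*

For example, $\alpha_*(0.1)\approx1.36$ and $\alpha_*(0.2)\approx1.50$. The table compares Corollary 4 with the memorizing estimators of [1] at $\varepsilon=0.2$. All numerical values are taken from [1].

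| $\alpha$ | Interpolating KRR, best angle | Interpolating SVM, best angle | Corollary 4, any angle ($=\mathcal E_{\rm BO}$) |
|---|---|---|---|
| 2 | 0.2479 | 0.2477 | 0.2430 |
| 4 | 0.1864 | 0.1858 | 0.1702 |
| 10 | 0.1208 | 0.1196 | 0.0853 |
| 20 | 0.0858 | 0.0846 | 0.0449 |

This is consistent with the computations in [1], and it does not decide the conjecture made there about the SVM. Our targets depend on the whole training set through AMP.

### 3.2 How much overparameterization is needed

Let $\mathcal E_{\rm RF}(\alpha,\kappa)$ be the infimum of $\liminf\mathbb E\,\mathcal E_{\rm gen}$ over memorizing learners of the form (2). Set it to $1/2$ if there is no such learner.

**Corollary 5.** *Fix $\varepsilon\in(0,1)$ and an admissible $\sigma$. If $\alpha\to\infty$ and $\kappa/\alpha\to\infty$, then*
$$\mathcal E_{\rm RF}^2\ \sim\ \frac{C_{\rm BO}^2}{\alpha^2}+\frac{\varepsilon\,\alpha}{2\pi^2\kappa}.\tag{9}$$
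*Moreover, for any $\kappa=\kappa(\alpha)$ and $\alpha\to\infty$:*

- *$\mathcal E_{\rm RF}\to0$ if and only if $\kappa/\alpha\to\infty$;*
- *$\mathcal E_{\rm RF}=O(1/\alpha)$ if and only if $\liminf\kappa/\alpha^3>0$;*
- *$\mathcal E_{\rm RF}/\mathcal E_{\rm BO}\to1$ if and only if $\kappa/\alpha^3\to\infty$.*

*Proof.* By (4), $\|M-Yh\|_2^2\le1-q\to0$. Since $\mathbb E(Yh)_-^2=\varepsilon/2$, we get $\Gamma\sim\varepsilon\alpha/2$. Also
$$\sin^2(\pi\mathcal E(\Pi))=\frac{1-q+\Pi}{1+\Pi},\qquad1-q\sim\Big(\frac{\pi C_{\rm BO}}\alpha\Big)^2 .$$
If $\kappa/\alpha\to\infty$, both arguments of $\mathcal E$ in Theorem 3 are asymptotic to $\varepsilon\alpha/(2\kappa)$, which gives (9). Along any sequence where $\kappa/\alpha$ is bounded, Theorem 3(a) keeps the error away from zero. The three equivalences follow. ∎

This answers the question of [1] with a two-layer network whose first layer is never trained. The law (9) does not depend on the activation.

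It also shows that, at fixed width, more data eventually hurts a learner that must recall every fact. The right side of (9) is smallest at $\alpha=(4\pi^2C_{\rm BO}^2\kappa/\varepsilon)^{1/3}$, where it gives the error $\sqrt3\,\big(\varepsilon C_{\rm BO}/(4\pi^2\kappa)\big)^{1/3}$.

## 4 Conclusion

In the RAF model, fixed features can recall every fact at little or no cost in generalization. For kernel predictors the cost is zero on one side of the curve $\cot^2\gamma=\delta_c(\alpha,\varepsilon)$ and positive on the other. For admissible random features it is positive at every finite $\kappa$, and the Bayes rate requires $\kappa$ of order $\alpha^3$.

We have not decided the case $\cot^2\gamma=\delta_c$, nor computed the optimal error when $\cot^2\gamma<\delta_c$. The bounds of Theorem 3 do not match at finite $\kappa/(\alpha+1)$. It would also be useful to know whether gradient descent on a single objective can reach these limits.

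## Appendix A. The data matrix after message passing

### A.1 Conventions and cited results

We write $o(1)$ for a term that tends to zero in probability, and $O(1)$ for one bounded by a constant with probability tending to one. Unless a norm is displayed, these refer to $\|\cdot\|$ in $\mathbb R^n$, to $|\cdot|$ in $\mathbb R^d$, and to the operator norm for matrices. Recall that $\|X\|_{\rm op}=(1+\sqrt\alpha+o(1))\sqrt d$.

Given $w_\star$ and the data, each sample is a fact with probability at least $\varepsilon/2$. The expected training error is therefore at most $(2/\varepsilon)\,\mathbb E\,\mathcal E_{\rm mem}$. Hence **a memorizing learner misclassifies only $o(n)$ training samples.**

We use four published results.

**(T1) Gordon's inequality [14, 15].** Let $\tilde X\in\mathbb R^{n\times d}$, $\boldsymbol\zeta\in\mathbb R^n$ and $\boldsymbol\xi\in\mathbb R^d$ be independent and standard Gaussian. Let $k_i\in\mathbb R^n$, $u_j\in\mathbb R^d$ and $\psi_{ij}\in\mathbb R$ depend continuously on indices in compact sets. Then
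$$\mathbb P\big(\min_i\max_j[k_i\cdot\tilde Xu_j+\psi_{ij}]<c\big)\le2\,\mathbb P\big(\min_i\max_j[\,|k_i|\,\boldsymbol\xi\cdot u_j+|u_j|\,\boldsymbol\zeta\cdot k_i+\psi_{ij}]\le c\big).$$
Transposing and changing signs gives the same comparison for the upper tail of $\max_j\min_i$.

**(T2) Cosine matrices [12, Theorem 2.1].** Let $S$ be the matrix of cosines between $N$ independent standard Gaussian vectors in $\mathbb R^d$, with $N/d$ tending to a positive constant. Its entrywise square satisfies $S^{\circ2}=I+\mathbf 1\mathbf 1^\top/d+o(1)$.

Two elementary facts complement this. The off-diagonal entries of $S$ are $O(\sqrt{\log d/d})$, so $S^{\circ j}=I+o(1)$ uniformly in $j\ge3$. By Schur's inequality, $\|S^{\circ j}\|_{\rm op}\le\|S\|_{\rm op}=O(1)$ for all $j\ge1$.

**(T3) State evolution [16, 17]; see also [3].** In (3), put $r^t=w^{t+1}/(1-q_{t+1})-\hat q(q_t)w_\star$. For fixed $s,t$,
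$$r^t\cdot w_\star=o(1),\qquad r^s\cdot r^t=\alpha\langle g^s,g^t\rangle+o(1),\qquad|w^t|^2\to q_t,\qquad w^t\cdot w_\star\to q_t .$$
For fixed $T$, the empirical law of the rows of $(y,Xw_\star,\omega^1,\dots,\omega^T)$ converges in the Wasserstein distance $W_2$ to the law of $(Y,h,\omega_1,\dots,\omega_T)$. The vector $(h,\omega_1,\dots,\omega_T)$ is centered Gaussian, and its covariance is the limiting Gram matrix of $(w_\star,w^1,\dots,w^T)$. The label $Y$ is $\operatorname{sign}h$ with an independent flip.

**(T4) Posterior overlap [3, Theorem 2].** Let $w'$ be a sample from the posterior of $w_\star$. If the replica-symmetric potential has a unique maximizer $q^*$, then $|w'\cdot w_\star|\to q^*$ in probability. For our prior and channel, the derivative of this potential at $s\in[0,1)$ is $\frac12\big(\hat q(s)-s/(1-s)\big)$, and its value at $1$ is $-\infty$.

### A.2 The fixed point

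**Lemma A.1.** *The function $s\mapsto(1-s)\hat q(s)/s$ decreases strictly from $+\infty$ to $0$ on $(0,1)$. Hence $q$ is unique, is continuous in $\alpha$, and is the unique maximizer in (T4). Also $q_t\uparrow q$, and $\sqrt{1-q}\sim\pi C_{\rm BO}/\alpha$ as $\alpha\to\infty$.*

*Proof.* Let $\phi=\Phi'$ and $\psi=\phi/\big(1-(1-\varepsilon)^2(2\Phi-1)^2\big)$, an even function. Summing over $Y$ gives
$$\frac{(1-s)\hat q(s)}s=\frac{4\alpha(1-\varepsilon)^2}{\sqrt{2\pi}}\,\sqrt{\frac{1-s}s}\;\frac{\mathbb E\psi(\sqrt s\,\xi)}{\sqrt s}.$$
For $t>0$, the Mills ratio bound gives
$$(\log\psi)'(t)\le-t+\frac{(2\Phi(t)-1)\phi(t)}{\Phi(t)\Phi(-t)}\le-t+\frac{\phi(t)}{\Phi(-t)}\le\frac1t .$$
So $\psi(t)/t$ is nonincreasing, which proves the monotonicity. The same formula gives the large-$\alpha$ behaviour, with $1/C_{\rm BO}=2\sqrt{2\pi}\,(1-\varepsilon)^2\,\mathbb E\psi(\xi)$.

For $s<s'$, couple the two scalar models so that $\omega'$ is $\omega$ plus an independent Gaussian. Then $g_s(Y,\omega)=\mathbb E[g_{s'}(Y,\omega')\,|\,Y,\omega]$. By Jensen's inequality $\hat q$ is nondecreasing, so $q_t$ increases to the unique fixed point. ∎

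### A.3 The conditional law

Define the subspaces
$$U=\operatorname{span}(w_\star,w^1,\dots,w^T),\qquad U_0=U\cap\{w_\star,\hat w\}^\perp,$$
$$\mathcal G=\operatorname{span}(g^0,\dots,g^{T-1}),\qquad\mathcal G_0=\mathcal G\cap\hat g^\perp .$$
Let $\mathcal F$ be generated by $w_\star$, $y$, $Xw_\star$ and the products $X^\top g^0,Xw^1,\dots,X^\top g^{T-1},Xw^T$.

**Lemma A.2.** *If $T_d\to\infty$ slowly enough, the following hold.*

*(a) $|\hat w|^2\to q$, $\hat w\cdot w_\star\to q$, and $X^\top\hat g/d=\hat w+o(1)$.*

*(b) If $u=O(1)$ is a function of the data and of independent randomness, then $u\cdot(w_\star-\hat w)=o(1)$.*

*(c) Given $\mathcal F$, the matrix $X$ has the law of $XP_U+P_{\mathcal G}^\perp\tilde XP_U^\perp$, where $P$ denotes orthogonal projection.*

*(d) With probability tending to one, there is an $\mathcal F$-measurable linear bijection $\Delta:U_0\to\mathcal G_0$ with $\sqrt\alpha\|\Delta u\|=|u|$ and the following property. For an independent $\boldsymbol\zeta\sim\mathcal N(0,I_n)$, put*
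$$\boldsymbol\zeta[u,s]=Xu-\Delta u+s\boldsymbol\zeta .$$
*Then the empirical law of the rows of $(y,\,y\omega^T,\,y\hat g,\,yX\hat w,\,y\boldsymbol\zeta[u,s])$ converges in $W_2$ to that of $(Y,\Omega,G,M,\zeta)$. The convergence is uniform over $u\in U_0$ and $s\in\mathbb R$ with $|u|^2+s^2=1$.*

*Proof.* It suffices to prove the limits when $d\to\infty$ first and $T\to\infty$ second. A diagonal choice then gives $T_d$, which we take to be $o(d)$.

*(a) and (b).* Let $\bar w$ and $\Sigma$ be the posterior mean and covariance. The functions $g_{q_t}$ are bounded, so $|w^t|$ has bounded moments. By (T3) and the orthogonality property of conditional expectation,
$$\mathbb E|w^t-\bar w|^2=\mathbb E|\bar w|^2-q_t+o(1).$$
Letting $t$ grow gives $\liminf\mathbb E|\bar w|^2\ge q$. On the other hand, $w'$ and $w_\star$ are independent posterior samples, so (T4) gives
$$q^2+o(1)=\mathbb E(w'\cdot w_\star)^2=\mathbb E\operatorname{tr}\big[(\Sigma+\bar w\bar w^\top)^2\big]\ge\mathbb E\operatorname{tr}\Sigma^2+(\mathbb E|\bar w|^2)^2 .$$
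Thus $\mathbb E\operatorname{tr}\Sigma^2\to0$ and $\mathbb E|w^t-\bar w|^2\to q-q_t$.

Given the data and $u$, the variable $u\cdot(w_\star-\bar w)$ has second moment $u^\top\Sigma u$. This proves (b). Part (a) follows from (T3) and the identity $X^\top\hat g/d=\hat w+\hat q(q_{T-1})(w^T-w^{T-1})$.

*(c).* Each vector multiplied by $X$ or $X^\top$ is determined by the earlier observations. By Gaussian conditioning, as in [18, 16], the block $P_{\mathcal G}^\perp XP_U^\perp$ is therefore fresh given $\mathcal F$. By (3), $X^\top\mathcal G\subset U$, so $P_{\mathcal G}XP_U^\perp=0$.

*(d).* Fix $T$. We first show by induction that the limiting Gram matrix of $g^0,\dots,g^{T-1}$ is nondegenerate. The vector $g^0$ is a nonzero multiple of $y$. If the claim holds for $g^0,\dots,g^{t-1}$, then $(h,\omega_1,\dots,\omega_t)$ is nondegenerate by (T3). So $g_{q_t}(Y,\omega_t)$ is not a function of $(Y,h,\omega_1,\dots,\omega_{t-1})$, and the claim extends to $g^t$.

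Write $u\in U_0$ with $|u|\le1$ as $cw_\star+\sum_{t<T}c_tr^t$. Then $c_t=O(1)$ and $c=o(1)$. Put $\Delta'u=\sum_tc_tg^t$. Since $r^{T-1}\in\operatorname{span}(w_\star,\hat w)$, (T3) gives
$$\alpha\|\Delta'u\|^2=|u|^2+o(1),\qquad\alpha\langle\Delta'u,\hat g\rangle=u\cdot r^{T-1}+o(1)=o(1).$$
Both $U_0$ and $\mathcal G_0$ have dimension $T-1$. Projecting $\sqrt\alpha\,\Delta'$ on $\mathcal G_0$ and taking its polar factor gives an isometry $\sqrt\alpha\,\Delta$ with $\Delta=\Delta'+o(1)$.

By (3), $Xr^t-g^t=\omega^{t+1}/(1-q_{t+1})-\hat q(q_t)Xw_\star$. So $Xu-\Delta'u$ is the same linear combination of $(Xw_\star,\omega^1,\dots,\omega^T)$ as $u$ is of $(w_\star,w^1,\dots,w^T)$. By (T3), its limit is Gaussian with variance $|u|^2$. It is independent of $(Y,h,\omega_T)$ because $u\perp w_\star,\hat w$.

Adding $s\boldsymbol\zeta$ and multiplying by $y$ gives an independent standard Gaussian. The convergence is uniform because the coefficients lie in a bounded finite-dimensional set. Finally, $X\hat w=\omega^T+(1-q_T)\hat g$ and $\|\omega^T-\omega^{T-1}\|=|w^T-w^{T-1}|+o(1)$. Letting $T\to\infty$ identifies the joint limit. ∎

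## Appendix B. Proof of Proposition 2

**(i)** Let $(Z,c)$ be feasible and put $b=\mathbb E[Z\zeta]\ge0$. Since $\zeta$ is orthogonal to $M$ and $G$, condition (5) and $Z\ge0$ give
$$\mathbb E(M+cG+b\zeta)_-^2\le\|Z-M-cG-b\zeta\|_2^2\le(\alpha-1)b^2 .$$
The left side is positive, because $M$ is unbounded below and $G$ is bounded. So $\alpha>1$ and $b>0$.

Now take any feasible pairs as $\alpha\downarrow1$. Dividing by $b^2$ shows that $(M+cG)/b\to+\infty$ in probability. The law of $(M,G)$ converges to its value at $\alpha=1$, so this forces $c\to\infty$ and $c/b\to\infty$. By (4),
$$\frac\alpha q\,\mathbb E[(Z-M)M]\ge c-\frac\alpha q\|M\|_2\sqrt{\alpha-1}\;b\to\infty .$$

**(ii)** Take $Z=(M+cG+\zeta)_+$. Since $G>0$, we have $Z-M-cG\to\zeta$ in $L^2$ as $c\to\infty$. So (5) holds for large $c$ when $\alpha>1$.

**(iii)** Integration in polar coordinates gives
$$\mathbb E(\zeta+tYh)_-^2=\frac{1+t^2}2-\frac{1-\varepsilon}\pi\big[(1+t^2)\arctan t+t\big].$$
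This convex function is minimized at $t=(1-\varepsilon)\alpha_s/\pi$, with value $1/\alpha_s$, by (8). By (4) and Jensen's inequality,
$$\nu:=\min_t\mathbb E(\zeta+tM)_-^2\le1/\alpha_s .$$
This minimum is attained at some $t>0$, since $\mathbb EM>0$ and $M$ takes both signs.

Put $N=(\zeta+tM)_-$. Stationarity gives $\mathbb E[NM]=0$, and hence $\mathbb E[N\zeta]=-\nu$. Take $c=0$ and $Z=(\zeta+tM)_+/t$, so that $Z-M=(\zeta+N)/t$. Then
$$\mathbb E[(Z-M)M]=0,\qquad\mathbb E[Z\zeta]=\frac{1-\nu}t,\qquad\|Z-M\|_2^2=\frac{1-\nu}{t^2}.$$
The pair is feasible when $\alpha(1-\nu)\ge1$, which holds for $\alpha\ge\alpha_*$.

**(iv)** Consider the convex cone of moments $(\mathbb E[ZM],\mathbb E[ZG],\mathbb E[Z\zeta])$ with $Z\ge0$. The only nonnegative linear combinations of $M,G,\zeta$ are the nonnegative multiples of $G$, and $G>0$. So every nonzero $Z\ge0$ gives an interior point of the cone.

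A feasible $Z$ is nonzero. By Lagrange duality, the nonnegative variable of least norm with the same three moments has the form $(c_1M+c_2G+c_3\zeta)_+$. It satisfies (5) and has the same objective. ∎

## Appendix C. Proof of Theorem 1

### C.1 Linearization

Let $\bar K=\mathbb EK(\rho)\ge0$, where $\rho$ is the cosine between two independent inputs. For a predictor (1), put $u=X^\top a/d$ and $\beta=\bar K\sum_\nu a_\nu/\mu_1^2$. Let $f(X)\in\mathbb R^n$ be its training outputs.

**Lemma C.1.** *The Gram matrix satisfies $\mathbf K\succeq(\mu_\star^2-o(1))I$. Uniformly in $a$,*
$$f(X)=\beta\mathbf 1+Xu+\delta a+o(1)\|a\|,\qquad\|f(x)-\beta-u\cdot x\|_2=o(1)\|a\|,\tag{10}$$
*where the $L^2$ norm is over the test input $x$.*

*Proof.* We have $\max_\nu\big||x^\nu|/\sqrt d-1\big|=o(1)$ and $\bar K=K_0+K_2/d+O(d^{-2})$. So (T2) gives
$$\mathbf K=\bar K\mathbf 1\mathbf 1^\top+\mu_1^2XX^\top/d+\mu_\star^2I+o(1).$$
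This proves the first two claims.

At a test point, $f$ has mean $\beta$, and the degree-one term of $K$ contributes $u\cdot x+o(1)\|a\|$ in $L^2$. Let $L(\rho)=\sum_{j\ge2}K_j\rho^j$. Then $|L'(\rho)|\le2K(1)|\rho|/(1-|\rho|)^2$. The density of $\rho$ is proportional to $(1-\rho^2)^{(d-3)/2}$, so $\mathbb EL'(\rho)^2=O(1/d)$.

Let $\rho_\nu$ be the cosine between $x$ and $x^\nu$, and let $S$ be the cosine matrix of the training inputs. The Poincaré inequality on the sphere gives
$$\operatorname{Var}\sum_\nu a_\nu L(\rho_\nu)\le\frac{\|S\|_{\rm op}}{d-1}\sum_\nu a_\nu^2\,\mathbb EL'(\rho)^2=O(1/d)\,\|a\|^2.\qquad∎$$

### C.2 Attaining the Bayes error

Let $\delta>\delta_c$. Adding a nonnegative multiple of $G$ to $Z$, and adjusting $c$, preserves feasibility. By (4), there is therefore a feasible pair $(Z,c)$ with
$$\mathbb E[(Z-M-\delta G)M]=0.\tag{11}$$
Take any $R\ge\|Z\|_2+1$.

**Step 1: the value of (7) is $o(1)$.** Write $k=z-z_0$. By the minimax theorem, the value equals
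$$\max_{|u|\le1,\ |\lambda|\le1}\ \min_z\ \big[\langle k,Xu\rangle+\lambda\langle\mathbf 1,z\rangle\big].$$
A maximizer can be chosen as a measurable function of the data. By Lemma A.2(b), with probability tending to one we may restrict the maximum to $|u\cdot(w_\star-\hat w)|\le\eta_d$, for some deterministic $\eta_d\to0$. This set is $\mathcal F$-measurable. On it, $P_Uu=\tau\hat w+u_0+o(1)$ with $u_0\in U_0$ and $\tau=O(1)$.

Put $s=|P_U^\perp u|$. Condition on $\mathcal F$, and apply Lemma A.2(c) and (T1). Since $|\boldsymbol\xi|/\sqrt n\to\alpha^{-1/2}$ and $P_{\mathcal G}\boldsymbol\zeta=o(1)$, it suffices to bound the max–min of
$$\tau\langle k,X\hat w\rangle+\langle k,Xu_0+s\boldsymbol\zeta\rangle+\frac s{\sqrt\alpha}\|P_{\mathcal G}^\perp k\|+\lambda\langle\mathbf 1,z\rangle.\tag{12}$$

Let $b^2=|u_0|^2+s^2$ and $\boldsymbol\zeta'=\boldsymbol\zeta[u_0/b,s/b]$, with $\boldsymbol\zeta'=\boldsymbol\zeta$ if $b=0$. Then $Xu_0+s\boldsymbol\zeta=b\boldsymbol\zeta'+\Delta u_0$. The spaces $\mathcal G_0$, $\mathcal G^\perp$ and $\mathbb R\hat g$ are mutually orthogonal. By Cauchy–Schwarz, for every real $c'$,
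$$\langle k,\Delta u_0\rangle+\frac s{\sqrt\alpha}\|P_{\mathcal G}^\perp k\|\le\frac{|u_0|\,\|P_{\mathcal G_0}k\|+s\|P_{\mathcal G}^\perp k\|}{\sqrt\alpha}\le\frac b{\sqrt\alpha}\|k-c'\hat g\| .$$

For $0<\eta<1$, let $Z_\eta\ge0$ be a bounded Lipschitz function of $(\Omega,\zeta)$ with $\|Z_\eta-Z\|_2\le\eta$. Choose
$$z=y\,Z_\eta(y\omega^T,-y\boldsymbol\zeta'),\qquad c'=c-\delta .$$
By Lemma A.2(d), uniformly in $(u,\lambda)$, this $z$ satisfies the constraints of (7) and $\langle\mathbf 1,z\rangle=o(1)$. Moreover (12) is at most
$$\tau\,\mathbb E[(Z-M-\delta G)M]+b\Big(\frac{\|Z-M-cG\|_2}{\sqrt\alpha}-\mathbb E[Z\zeta]\Big)+C\eta+o(1).$$
By (11) and (5), this is at most $C\eta+o(1)$. Since $\eta$ is arbitrary, Step 1 follows.

**Step 2: the interpolant.** Let $z$ solve (7), and put $a^\circ=(z-X\hat w)/\delta$. By Step 1 and Lemma A.2,
$$X^\top a^\circ/d=\hat w+o(1),\qquad\langle\mathbf 1,a^\circ\rangle=o(1),\qquad\|a^\circ\|=O(1).$$
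Subtract from $a^\circ$ its mean, and let $f^\circ$ be the resulting predictor. It has $\beta=0$ and $u=\hat w+o(1)$. By (10), $f^\circ(X)=z+o(1)$.

Let $f$ be the exact interpolant of $z+y/d$. It exists with probability tending to one by Lemma C.1, and it classifies every training sample correctly.

The difference $f-f^\circ$ has training outputs $o(1)$. Since $\mathbf K^{-1}=O(1)$, its coefficient vector is $o(1)$, and so is its linear part. The first identity in (10) then shows that its constant part is $o(1)$. By the second identity, $\|f(x)-\hat w\cdot x\|_2=o(1)$. Hence $\mathcal E_{\rm gen}\to\mathcal E_{\rm BO}$. ∎

### C.3 The converse

Let $\delta<\delta_c$. Then $\delta_c>0$, so $\alpha<2$ by Proposition 2(iii). Suppose that (b) fails. A diagonal choice gives a learner that, along a subsequence of dimensions, memorizes and has $\limsup\mathbb E\,\mathcal E_{\rm gen}\le\mathcal E_{\rm BO}$.

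Put $z=f(X)$. For a deterministic $\eta_d\to0$, with probability tending to one, $z$ lies in the closed cone
$$\mathcal C=\{z:\ y^\mu z_\mu<0\text{ for at most }\eta_dn\text{ indices}\}.$$

**Step 1: the coefficients are bounded.** The restriction of $X$ to $w_\star^\perp$ is independent of $y$. For $z\in\mathcal C$ we have $\boldsymbol\zeta\cdot z\ge-(1+o(1))\sqrt{n/2}\,|z|$. So (T1) gives
$$|X^\top z|\ge\big(1-\sqrt{\alpha/2}-o(1)\big)\sqrt d\,|z|\qquad\text{for all }z\in\mathcal C .$$
Since $\alpha<2$, it follows that $\|z\|\le C|X^\top z/d|$. By (10),
$$X^\top z/d=\beta X^\top\mathbf 1/d+(X^\top X/d+\delta I)u+o(1)\|a\| .$$
Using (10) once more, $\delta\|a\|\le C(|\beta|+|u|)+o(1)\|a\|$. A memorizing predictor is nonzero with probability tending to one. So we may rescale it to have $\beta^2+|u|^2=q$, and then $a$ and $z$ are $O(1)$.

**Step 2: the linear part is $\hat w$.** By (10) and Lemma A.2(a,b), $\mathcal E_{\rm gen}=e(\beta,\tau)+o(1)$, where $\tau=u\cdot\hat w/q$. Here $e$ is the error made in predicting $\operatorname{sign}h$ by the sign of
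$$W=\beta+\tau\omega+(q-\beta^2-q\tau^2)_+^{1/2}\,\zeta .$$
The function $e$ is continuous. Conditioning on $(\omega,\zeta)$ gives
$$e-\mathcal E_{\rm BO}=\mathbb E\Big[\,\big|2\Phi(\omega/\sqrt{1-q})-1\big|\;\mathbf 1\{\operatorname{sign}W\ne\operatorname{sign}\omega\}\Big].$$
On the compact set $\beta^2+q\tau^2\le q$, this vanishes only at $(\beta,\tau)=(0,1)$. Hence $\beta=o(1)$ and $u=\hat w+o(1)$. By Step 1 and Lemma A.2(a),
$$X^\top(z-z_0)/d=o(1).$$

**Step 3: a feasible pair.** Write $k=z-z_0$. For a constant $R$, we have shown that
$$\min_{z\in\mathcal C,\ \|z\|\le R}\ \tfrac1n\big(|P_UX^\top k|+|P_U^\perp X^\top k|\big)=o(1).$$
Write the second norm as a maximum over the unit ball of $U^\perp$. Condition on $\mathcal F$, and apply Lemma A.2(c) and (T1), with $\boldsymbol\zeta$ replaced by $-\boldsymbol\zeta$. With probability at least $1/2-o(1)$, there is $z\in\mathcal C$ with $\|z\|\le R$ and
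$$|P_UX^\top k|/n=o(1),\qquad\langle k,\boldsymbol\zeta\rangle\ge\|P_{\mathcal G}^\perp k\|/\sqrt\alpha-o(1).\tag{13}$$

Decompose $k=c'\hat g+k_1+k_2$ with $k_1\in\mathcal G_0$ and $k_2\perp\mathcal G$. Note that $c'=O(1)$. Put
$$u_0=-\Delta^{-1}k_1,\qquad s=\sqrt\alpha\|k_2\|,\qquad b=(|u_0|^2+s^2)^{1/2}=\sqrt\alpha\,\|k-c'\hat g\| .$$
By (13), $\langle k,X\hat w\rangle=o(1)$ and $\langle k,Xu_0\rangle=o(1)\,b$. Therefore
$$\langle k,\,Xu_0-\Delta u_0+s\boldsymbol\zeta\rangle\ge\|k_1\|^2+\|k_2\|^2-o(1)\,b=b^2/\alpha-o(1)\,b .$$
Let $\boldsymbol\zeta'=\boldsymbol\zeta[u_0/b,s/b]$, with $\boldsymbol\zeta'=\boldsymbol\zeta$ if $b=0$. In both cases
$$\sqrt\alpha\,\langle k,\boldsymbol\zeta'\rangle\ge\|k-c'\hat g\|-o(1).$$

Choose a sequence of realizations on which these relations and Lemma A.2(d) hold. Along a subsequence, $c'$ converges, and the empirical law of $(y\omega^T,y\hat g,yX\hat w,y\boldsymbol\zeta',yz)$ converges weakly to that of some $(\Omega,G,M,\zeta,Z)$. We have $Z\ge0$ because $\eta_d\to0$.

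The first four coordinates have uniformly integrable squares, and the last is bounded in $L^2$. So the inner products above converge, and the norm is lower semicontinuous. This yields
$$\|Z-M-(c'+\delta)G\|_2\le\sqrt\alpha\,\mathbb E[Z\zeta],\qquad\mathbb E[(Z-M-\delta G)M]=0 .$$
Replacing $Z$ by $\mathbb E[Z\,|\,\Omega,\zeta]$ preserves both relations. By (4) and (6), $\delta_c\le\delta$, a contradiction. ∎

## Appendix D. Proof of Theorem 3

Put $\sigma_\perp(t)=\sigma(t)-\mu_0-\mu_1t$. In orthonormal Hermite polynomials, $\sigma_\perp=\sum_{j\ge2}c_jH_j$. Let $m(s)=\mathbb E\sigma_\perp(s\xi)$. This function is Lipschitz, is smooth for $s>0$, and has $m(1)=0$. It vanishes identically when $\sigma$ is odd.

### D.1 Covariance of the features

**Lemma D.1.** *Let $A$ be an $N\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, where $N/d$ tends to a positive constant. For an independent $x\sim\mathcal N(0,I_d)$, put $\Psi=\sigma_\perp(Ax)-m(|x|/\sqrt d)\mathbf 1$. Conditionally on $A$:*

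- *the vector $(x,\Psi/\mu_\star)$ has covariance $I+o(1)$;*
- *$\Psi$ is an $O(1)$-Lipschitz function of $x$ in Euclidean norms;*
- *$|\mathbb E\Psi|=O(1)$, and $\mathbb E\Psi=0$ if $\sigma$ is odd.*

*Proof.* The Lipschitz bound follows from $\|A\|_{\rm op}=O(1)$. The bound on the mean follows from $\mathbb E\Psi_i=m(|A_i|)-\mathbb Em(|x|/\sqrt d)$ and $|m(s)|\le C|s-1|$.

Let $e_i=A_i/|A_i|$ and $S=(e_i\cdot e_l)_{i,l}$. The Hermite expansion and $\|S^{\circ j}\|_{\rm op}\le\|S\|_{\rm op}$ give, for square-integrable functions $\psi_i$,
$$\operatorname{Var}\sum_i\psi_i(e_i\cdot x)\le\|S\|_{\rm op}\sum_i\operatorname{Var}\psi_i(\xi).\tag{14}$$
Since $\max_i||A_i|-1|=o(1)$, replacing $A_i$ by $e_i$ changes the covariance by $o(1)$.

Next, $|m(s)-c_2(s^2-1)/\sqrt2|\le C(s^2-1)^2$. So we may replace $m(|x|/\sqrt d)$ by $c_2(|x|^2/d-1)/\sqrt2$, since the error has $L^2$ norm $O(1/d)$. After both replacements,
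$$\Psi_i=\frac{c_2}{\sqrt2}\,x^\top(e_ie_i^\top-I/d)\,x+\sum_{j\ge3}c_jH_j(e_i\cdot x).$$
This vector is uncorrelated with $x$. By (T2), its covariance is
$$c_2^2\,(S^{\circ2}-\mathbf 1\mathbf 1^\top/d)+\sum_{j\ge3}c_j^2S^{\circ j}=\mu_\star^2I+o(1).\qquad∎$$

We use the lemma in two ways. At a test point, $A$ has rows $F_i$. On the training set, $A=X/\sqrt d$ and $x=\sqrt dF_i$. The second choice gives the vectors
$$\Psi^i=\sigma_\perp(XF_i)-m(|F_i|)\mathbf 1\in\mathbb R^n,$$
which are i.i.d. and $O(1)$-sub-Gaussian given the data. For a predictor (2), we have the exact identity
$$f(X)=\beta\mathbf 1+Xu+\sum_i\theta_i\Psi^i,\qquad u=\mu_1\sum_i\theta_iF_i,\qquad\beta=\sum_i\theta_i\big(\mu_0+m(|F_i|)\big)=\mathbb E_xf .\tag{15}$$
We have $\sum_im(|F_i|)^2=O(1)$. The matrix with columns $\Psi^i$ has norm $O(\sqrt d)$, by the standard net bound. Thus, uniformly in $\theta$,
$$\Big\|\sum_i\theta_i\big(\sigma(XF_i)-\mu_0\mathbf 1\big)\Big\|\le C|\theta| .\tag{16}$$

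### D.2 The law of a test prediction

Every subsequence has a further subsequence along which countably many $o(1)$ and $O(1)$ estimates hold almost surely. By Fatou's lemma, it suffices to prove the bounds on $\mathcal E_{\rm gen}$ for each such realization. We may pass to further subsequences when doing so. We include the estimates
$$\max_{i,l}|F_i\cdot F_l-\mathbf 1_{i=l}|\to0,\qquad\max_i\big(|F_i\cdot w_\star|+|F_i\cdot\hat w|\big)\to0 .\tag{17}$$

Suppose that $|\theta|+|\mu_0\sum_i\theta_i|$ is bounded and that $u\cdot(w_\star-\hat w)\to0$. Relabel the features so that $|\theta_1|\ge|\theta_2|\ge\cdots$. Pass to a subsequence along which $\beta$, $\mu_0\sum_i\theta_i$, $|u|$ and $|\theta|$ converge, and
$$u\cdot\hat w/q\to\tau,\qquad\theta_i\to t_i,\qquad u\cdot F_i\to u_i\quad\text{for each }i .$$
Define the nonnegative numbers $s_1,s_2,s$ by
$$s_1^2=\lim|u|^2-q\tau^2-\sum_iu_i^2,\qquad s_2^2=\lim|\theta|^2-\sum_it_i^2,\qquad s^2=s_1^2+\mu_\star^2s_2^2 .$$

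**Lemma D.2.** *The pair $(w_\star\cdot x,f(x))$ converges in law to $(h,\ \tau\omega+s\zeta+\Lambda)$, where*
$$\Lambda=\lim\beta+\sum_i\big(u_i\xi_i+t_i\sigma_\perp(\xi_i)\big).$$
*Here $\zeta,\xi_1,\xi_2,\dots$ are independent standard Gaussians, independent of $(h,\omega)$.*

*Proof.* Let $e_i=F_i/|F_i|$ and $S=(e_i\cdot e_l)_{i,l}$. By (14),
$$f(x)=\beta+u\cdot x+\sum_i\theta_i\sigma_\perp(e_i\cdot x)+o(1)\quad\text{in }L^2 .$$
By (17) and the assumption on $u$, the Gaussian variables $w_\star\cdot x$, $\hat w\cdot x$, $e_i\cdot x$ and $u\cdot x$ converge jointly to $h$, $\omega$, $\xi_i$ and $\tau\omega+\sum_iu_i\xi_i+s_1\zeta_1$. Here $\zeta_1$ is an independent standard Gaussian.

Choose $J=J_d\to\infty$ with $J=o(d)$, so slowly that $(\theta_i)_{i\le J}\to(t_i)$ in $\ell^2$. By (14), the first $J$ nonlinear terms converge, jointly with the variables above, to $\sum_it_i\sigma_\perp(\xi_i)$.

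Let $\theta'$ be the vector of the remaining weights. Then $\max_i|\theta'_i|\to0$ and $|\theta'|\to s_2$. Also $m(|x|/\sqrt d)\sum_i\theta_i'\to0$ in $L^2$, because either $m\equiv0$ or $\sum_i\theta'_i=O(\sqrt J)$. By Lemma D.1, the variance of $\sum_i\theta'_i\sigma_\perp(e_i\cdot x)$ tends to $\mu_\star^2s_2^2$.

We now use the theorem of Peccati and Tudor [19]. It states that a finite family of multiple Wiener integrals with convergent covariances has a jointly Gaussian limit if, for each kernel of order $j$, its self-contractions of orders $1,\dots,j-1$ tend to zero.

The kernel of order $j\ge2$ is here proportional to $\sum_i\theta'_ie_i^{\otimes j}$. With $\Theta=\operatorname{diag}\theta'$, its contraction of order $r$ has squared norm
$$\operatorname{tr}\big[(\Theta S^{\circ r}\Theta S^{\circ(j-r)})^2\big]\le\|S\|_{\rm op}^4\,|\theta'|^2\max_i|\theta_i'|^2\to0 .$$
By (14), the Hermite series can be truncated uniformly in $d$. So $\sum_i\theta'_i\sigma_\perp(e_i\cdot x)$ and the linear variables are jointly Gaussian in the limit. The sum is uncorrelated with the linear variables, hence independent of them in the limit. Adding it to $s_1\zeta_1$ gives $s\zeta$. ∎

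### D.3 The lower bound

Take a memorizing learner and rescale it so that $|\theta|^2+(\mu_0\sum_i\theta_i)^2=1$. By Lemma A.2(b), the setting of Section D.2 applies.

**Step 1: $s_2>0$.** Suppose that $s_2=0$. By the normalization, the variable
$$\Lambda'=\lim\mu_0\sum_i\theta_i+\sum_it_i\big(\sigma(\xi_i)-\mu_0\big)$$
is not almost surely zero. Choose $\eta>0$ with $\mathbb P(|\Lambda'|>2\eta)>4\eta$. For a large fixed $j$, put
$$f_j(x)=\mu_0\sum_i\theta_i+\sum_{i\le j}\theta_i\big(\sigma(F_i\cdot x)-\mu_0\big).$$
By (17), the noisy label $y$ of a fresh sample is asymptotically a uniform sign independent of $f_j(x)$. So $\liminf\mathbb P(yf_j(x)<-\eta)\ge2\eta$.

Given the features and $w_\star$, events of this form lie in a union of at most $p^j$ classes of VC dimension $O(j)$. Their training frequencies therefore converge uniformly to their probabilities. So $y^\mu f_j(x^\mu)<-\eta$ on a fraction at least $2\eta-o(1)$ of the samples.

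By (16), $\limsup\|(f-f_j)(X)\|^2\le C^2\sum_{i>j}t_i^2$, which is at most $\eta^3$ for large $j$. By Markov's inequality, $f$ then misclassifies a fraction at least $\eta-o(1)$ of the samples. This contradicts memorization.

**Step 2: a weighted sum of the constraints.** Put
$$D=\mathbb E[M_-^2],\qquad k=y\,(yX\hat w)_-,\qquad v=X^\top k/d .$$
The vectors $k$ and $v$ do not depend on the features. By Lemma A.2(d),
$$\langle k,\mathbf 1\rangle\to0,\qquad|k|^2/d\to\alpha D,\qquad v\cdot\hat w\to-\alpha D,\qquad\limsup|v|\le(1+\sqrt\alpha)\sqrt{\alpha D}.$$

We have $k_\mu f(x^\mu)\ge0$ for all but $o(n)$ samples. The squares $k_\mu^2$ are uniformly integrable, and $\|f(X)\|=O(1)$ by (16). Hence
$$k\cdot f(X)/d\ge-o(1).\tag{18}$$

Define
$$\chi_i=k\cdot(\Psi^i-\mathbb E\Psi^i)/d+\delta\mu_1F_i\cdot\hat w,$$
where the expectation is over the features. Before relabeling, and given the data, the $\chi_i$ are i.i.d., centered, and sub-Gaussian at scale $d^{-1/2}$. By Lemma D.1,
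$$d\operatorname{Var}\chi_i\to\mu_\star^2(\alpha D+\delta q)=\mu_\star^2q\Gamma .$$
So $|\chi|^2\to\kappa\mu_\star^2q\Gamma$ and $\max_i|\chi_i|\to0$. Likewise $\max_i|v\cdot F_i|\to0$.

The term $(\sum_i\theta_i)\,k\cdot\mathbb E\Psi^1/d$ vanishes if $\sigma$ is odd, and it is $O(d^{-1/2})$ if $\mu_0\ne0$. Thus (15) gives
$$k\cdot f(X)/d=v\cdot u-\delta\,u\cdot\hat w+\theta\cdot\chi+o(1).$$

For fixed $j$, the first $j$ coordinates contribute $o(1)$ to $\theta\cdot\chi$. Also
$$v\cdot u=-\tau\alpha D+v\cdot\Big(u-\tau\hat w-\sum_{i\le j}u_iF_i\Big)+o(1),$$
and the vector in parentheses has squared norm tending to $s_1^2+\sum_{i>j}u_i^2$. Apply Cauchy–Schwarz to both terms, use (18), and let $j\to\infty$. Since $\alpha D\le q\Gamma$, we obtain
$$\tau q\Gamma\le(1+\sqrt\alpha)\sqrt{\alpha D}\,s_1+\sqrt{\kappa q\Gamma}\,\mu_\star s_2\le s\sqrt{q\Gamma\big(\kappa+(1+\sqrt\alpha)^2\big)}.\tag{19}$$

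**Step 3: the error.** Since $s>0$, the limit in Lemma D.2 has no atom at zero. So $\mathcal E_{\rm gen}$ converges to the error of $\operatorname{sign}(W+\Lambda)$, where $W=\tau\omega+s\zeta$. Condition on $\Lambda$, which is independent of $(h,W)$.

If $\tau\le0$, the prediction is nondecreasing in $W$, while $\mathbb E[\operatorname{sign}h\,|\,W]$ is nonincreasing and centered. The error is then at least $1/2$.

If $\tau>0$, the best prediction based on $W$ is $\operatorname{sign}W$, whose error is $\mathcal E(s^2/(q\tau^2))$. By (19),
$$\frac{s^2}{q\tau^2}\ge\frac\Gamma{\kappa+(1+\sqrt\alpha)^2}.$$
This proves Theorem 3(a). ∎

### D.4 The construction

**Lemma D.3.** *Let $V\in\mathbb R^N$ be a function of a standard Gaussian vector, with Lipschitz constant bounded in $N$ and $\mathbb EVV^\top=I$. Let $V_1,\dots,V_p$ be independent copies, with $N/p\to\varrho\in(0,1)$. Then $\lambda_{\min}(\sum_iV_iV_i^\top)/p\to(1-\sqrt\varrho)^2$ in probability.*

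*Proof.* The Gaussian Poincaré inequality gives $\operatorname{Var}(V^\top BV)\le C\operatorname{tr}B^2$ for symmetric $B$. Multiplying the $V_i$ by independent signs centers them. It changes neither this bound nor the matrix.

Theorem 1.5 of [20] gives $\liminf\mathbb E\lambda_{\min}/p\ge(1-\sqrt\varrho)^2$ for centered isotropic vectors under two conditions. The squared one-dimensional marginals must be uniformly integrable. Projections $P$ of rank $r$ must satisfy $\mathbb P(|PV|^2\ge r+o(r))\to0$ uniformly as $r\to\infty$. Both follow from the variance bound.

The bound also gives $\operatorname{Var}(V^\top BV)=o(N^2)$ for $B$ of bounded operator norm, which implies the Marchenko–Pastur law [21]. Hence $\lambda_{\min}/p\le(1-\sqrt\varrho)^2+o(1)$. Finally, $\lambda_{\min}/p\le\sum_i|V_i|^2/(Np)$ is uniformly integrable. The two bounds together give convergence in probability. ∎

Let $\kappa>\alpha+1$, and let $k$ be as in Section D.3. Define
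$$V_i=\Big(1+\frac{m(|F_i|)}{\mu_0},\ \sqrt d\,F_i,\ \frac{\Psi^i}{\mu_\star}\Big),\qquad\mathbf b=\Big(0,\ \frac{\sqrt d\,\hat w}{\mu_1},\ \frac{k+y/d}{\mu_\star}\Big),$$
omitting the first coordinate if $\sigma$ is odd. Let $\mathbf V$ be the matrix with columns $V_i$. The learner outputs
$$\theta=\mathbf V^\top(\mathbf V\mathbf V^\top)^{-1}\mathbf b .$$

**Norm of the weights.** Condition on the data and put $\Sigma=\mathbb EV_iV_i^\top$. If $\sigma$ is odd, Lemma D.1 gives $\Sigma=I+o(1)$. Otherwise the first coordinate of $V_i$ tends to $1$ in $L^2$, and
$$\Sigma=\begin{pmatrix}1&\ell^\top\\\ell&I+\ell\ell^\top\end{pmatrix}+o(1),\qquad|\ell|=O(1).$$
The displayed block matrix has a bounded inverse, whose lower right block is $I$. In both cases,
$$\mu_\star^2\,\mathbf b^\top\Sigma^{-1}\mathbf b/d\to\delta q+\alpha D=q\Gamma .$$

Lemma D.3, applied to $\Sigma^{-1/2}V_i$, gives
$$\mathbf V\mathbf V^\top\succeq d\big((\sqrt\kappa-\sqrt{\alpha+1})^2-o(1)\big)\Sigma .$$
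So $\theta$ is well defined with probability tending to one, and
$$\mu_\star^2|\theta|^2\le\frac{q\Gamma}{(\sqrt\kappa-\sqrt{\alpha+1})^2}+o(1).\tag{20}$$

**Recall.** The equation $\mathbf V\theta=\mathbf b$ says that $\beta=0$, $u=\hat w$ and $\sum_i\theta_i\Psi^i=k+y/d$. By (15),
$$yf(X)=(yX\hat w)_++\mathbf 1/d>0 .$$
So every training sample is classified correctly.

**No weight is large.** For $\eta>0$ put $\theta^\eta=\mathbf V^\top(\mathbf V\mathbf V^\top+\eta dI)^{-1}\mathbf b$. The eigenvalue bound gives $|\theta-\theta^\eta|\le C\eta$. By the Sherman–Morrison formula,
$$|\theta^\eta_i|\le\Big|V_i^\top\Big(\sum_{l\ne i}V_lV_l^\top+\eta dI\Big)^{-1}\mathbf b\Big| .$$
Given the data, the vector multiplying $V_i$ is independent of it and has Euclidean norm $O(1/(\eta\sqrt d))$. A sub-Gaussian union bound gives $\max_i|\theta_i^\eta|=o(1)$. Since $\eta$ is arbitrary, $\max_i|\theta_i|=o(1)$.

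**The error.** Since $\beta=0$, we have $\mu_0\sum_i\theta_i=-\sum_i\theta_im(|F_i|)=O(1)$. So Lemma D.2 applies, with $\tau=1$, $\Lambda=0$ and $s^2=\lim\mu_\star^2|\theta|^2$. The limiting error is $\mathcal E(s^2/q)$, and (20) proves Theorem 3(b). ∎
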